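# The limits of loss weighting in training diffusion-based generative models

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, He and Tao (2024) bounded the number of gradient descent steps that a deep ReLU network needs to fit the denoising score matching objective, and inferred that the loss weighting should be bell-shaped. This article determines how much any weighting can achieve in their model. For $n$ arbitrary samples, noise levels $\sigma_j$ and weights $\beta_j$, we prove that high accuracy $\varepsilon$ costs order $\kappa\log(1/\varepsilon)$ steps, where $\kappa=n\sum_j\beta_j\sigma_j^2/\min_j\beta_j\sigma_j^3$. The upper and lower bounds match up to a constant when the problem size is polynomial in the dimension. The rate-optimal weighting is therefore the monotone power law $\sigma^{-3}$. A bell shape does appear when the number of steps is limited. In high dimension we compute the exact best training loss for a given budget, and the weighting that attains it. For small noise cutoffs this weighting is a bell whose peak moves toward zero like the inverse of the budget, and adapting the weighting during training saves at most a factor $1.13$ in steps.

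## 1 Introduction

A diffusion model trains one network to denoise at many noise levels, and its performance depends on how the levels are weighted. Karras et al. [9] obtained strong results with a weighting concentrated on intermediate noise. Wang, He and Tao [17] gave a theoretical account of this choice. They studied gradient descent (GD) on a deep ReLU network, with $n$ samples in $\mathbb R^d$, $N$ noise levels, and one fixed noise vector for each sample and level. Their Theorem 1 states that
$$O\big(d^{(1-a_0)/2}\,n^2N\log(d/\varepsilon)\big),\qquad a_0\in(1/2,1),\tag{1}$$
steps reach training loss $\varepsilon$. By optimizing the contraction factor in that theorem, they argued that a bell-shaped weighting gives the best rate.

However, a weighting that optimizes an upper bound need not optimize the algorithm. Deciding which weighting is best, or how far (1) can be improved, requires a lower bound that holds for every weighting. We prove such bounds for the network, initialization and objective of [17], at polynomial width. Our contributions are the following.

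- We determine the convergence rate of GD for every weighting, with no separation assumption on the data (Theorem 1). The best weighting is $\beta_j\propto\sigma_j^{-3}$, and it needs order $n\sum_j\sigma_j^{-1}\log(1/\varepsilon)$ steps (Corollary 1). For noise levels of order one and $nN$ polynomial in $d$, this improves (1) by a factor $nd^{(1-a_0)/2}$. For small noise levels, it shows that the constant in (1) must depend on the noise (Remark 1).
- In high dimension, we find the limit of the smallest training loss attainable in a given number of steps, and the asymptotically unique weighting that attains it (Theorem 2).
- We prove a lower bound for weightings and learning rates that change arbitrarily from step to step, provided each step is stable (Theorem 3).
- We show when the optimal weighting is bell-shaped, locate its peak, and bound the gain from adaptive weighting (Corollary 2).

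Appendix A discusses the scope of these results.

### 1.1 Related works

**Training and weighting.** Han et al. [7] and Strasman et al. [15] give upper bounds for two-layer score networks trained by GD and stochastic GD. Like [17], the latter draws guidance on the weighting from its upper bounds. Ambrogioni et al. [2] optimize the allocation of noise levels in a convex regime, with error measured against the Bayes denoiser. Our criterion is that of [17], the speed of GD on the empirical objective. We know of no earlier lower bound for it that covers all weightings.

**Spectra of denoising problems.** Bonnaire et al. [4] found a memorization time that grows linearly in $n$. Latourelle-Vigeant et al. [11] derive exact kernel gradient flow trajectories, with a separate model for each noise level. The work closest to our high-dimensional analysis is Urfin et al. [16]. For a bounded number of noisy copies at a single level, they split the kernel matrix into a multiple of the identity, a within-sample block and low-degree terms. That noise shifts the diagonal of a kernel matrix goes back to El Karoui [6]. Our decomposition (9) has the same origin. Here one network couples a growing number of levels, and the main task is to control that coupling uniformly over all weightings.

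**Conditioning of tangent kernels.** We use the tangent kernel approach [1, 3, 8]. Its smallest eigenvalue has been bounded for random data [12, 13], separated data [10] and smoothed data [14]. The idea that high-degree components act as a ridge appears in [12]. To compare weightings we need a matrix inequality that treats each input at its own noise scale (Proposition 1).

### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for entrywise powers. Put $x_+=\max(x,0)$ and $\log_+x=(\log x)_+$. Let $M=nN$. An index $a=(i,j)$ denotes sample $i$ at level $j$, and $\sigma_a=\sigma_j$, and likewise for other quantities that depend on the level. The positive constants $c,C$ may change from line to line. They depend only on the depth and on the quantities declared fixed in the assumption in force. The relation $\asymp$ means equality up to such constants.

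## 2 Basics of the training problem

**Objective.** Take data $x_1,\dots,x_n\in\mathbb R^d$, noise levels $0<\sigma_1\le\dots\le\sigma_N$, and independent $\xi_a\sim\mathcal N(0,I_d)$. The network inputs are $X_a=(x_i+\sigma_j\xi_a,\sigma_j)\in\mathbb R^{d+1}$, and the objective is
$$\mathcal L_\beta(\theta)=\frac1{2n}\sum_a\beta_a\|e_a(\theta)\|^2,\qquad e_a(\theta)=\sigma_aS(\theta;X_a)+\xi_a .$$
Our $\sigma_j$ is $\bar\sigma_{t_j}$ in [17], and $\beta$ is their total weighting.

**Architecture and algorithm.** For a fixed depth $L\ge1$ and width $m$, let
$$S(\theta;X)=W_{L+1}\,\mathrm{ReLU}(W_L\cdots\mathrm{ReLU}(W_1\,\mathrm{ReLU}(W_0X))).$$
Initially all entries are independent. They are $\mathcal N(0,2/m)$ in $W_0,\dots,W_L$ and $\mathcal N(0,1/d)$ in $W_{L+1}$. GD updates $\theta=(W_1,\dots,W_L)$ by $\theta^{(s+1)}=\theta^{(s)}-h\nabla\mathcal L_\beta(\theta^{(s)})$, with $\mathrm{ReLU}'(0)=0$. Probabilities refer to the noise and the initialization.

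**Kernel.** Let $\phi(\rho)=\big(\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho\big)/\pi$, and let $\phi_\ell$ be its $\ell$-fold composition. The normalized tangent kernel of this network is
$$k(\rho)=\frac1L\sum_{\ell=1}^L\phi_\ell(\rho)\prod_{l=\ell}^L\phi'(\phi_l(\rho))=\sum_{p\ge0}b_p\rho^p.\tag{2}$$
Put $U_a=X_a/\|X_a\|$, $\Gamma_f=[f(\langle U_a,U_b\rangle)]_{a,b}$ and $\Gamma=\Gamma_k$.

## 3 Matching bounds for training

### 3.1 The rate of convergence

**Assumption 1.** For a fixed $C_0\ge1$ and a sufficiently large $C$:

1. Data scaling: $\sqrt d/C_0\le\|x_i\|\le C_0\sqrt d$.
2. Noise levels: $N\ge2$, $\sigma_1\le1$, $\sigma_N\le C_0$ and $\sigma_2\le C_0\sigma_1$.
3. Size: $M\ge C$ and $d\ge C\log^2(M/\sigma_1)$.

The scaling and dimension conditions are of the same form as in [17]. The samples may coincide. For positive weights define
$$\kappa=\kappa(\beta)=\frac{n\sum_j\beta_j\sigma_j^2}{\min_j\beta_j\sigma_j^3},\qquad \nu=1+\frac{\log(M/\sigma_1)}{\log d}.$$
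Note that $\nu$ is bounded whenever $M/\sigma_1$ is polynomial in $d$. Rescaling $\beta$ is equivalent to rescaling $h$, so we normalize $\sum_j\beta_j\sigma_j^2=1$ in the next theorem.

**Theorem 1 (Rate for every weighting).** *Under Assumption 1, each of the following holds with probability at least $1-C/d$.*

*(a) If $m\ge(d\kappa)^C$ and $h=c/m$, then for all $K\ge0$,*
$$\mathcal L_\beta(\theta^{(K)})\le\Big(1-\frac{c}{\sqrt\nu\,\kappa}\Big)^K\mathcal L_\beta(\theta^{(0)}).$$

*(b) Let $\Lambda\ge1$, $\varepsilon\le\kappa^{-8}$ and $m\ge(d\Lambda/\varepsilon)^C$. Consider any $h\le\Lambda/m$ and any $K$ such that the loss stays at most $\Lambda\mathcal L_\beta(\theta^{(0)})$ up to step $K$. If $\mathcal L_\beta(\theta^{(K)})\le\varepsilon\mathcal L_\beta(\theta^{(0)})$, then*
$$K\ge c\,\kappa\log(1/\varepsilon).$$

**Remark 1 (Dependence on the smallest noise level).** The learning rate in [17] is proportional to $1/m$, and their theorem asserts a geometric decay bound for all large $m$. Part (b) therefore applies to it. Fix $n$ and $N\ge3$, and take $\sigma_1=1/d$, $\sigma_2=2/d$, $\sigma_N=1$ and $\beta_j=\sigma_j^{-2}/N$. Then $\kappa=nNd$. For $\varepsilon=\kappa^{-8}$, GD needs $\Omega(d\log d)$ steps, whereas (1) is $O(d^{1/4}\log d)$. Hence (1) cannot hold with a constant independent of $\sigma_1$.

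**Main technical steps.** The largest eigenvalue of the weighted kernel matrix is comparable to its trace, which gives the numerator of $\kappa$. The denominator comes from the cusp $1-k(\cos\vartheta)\asymp\vartheta$. Two noisy copies of a sample lie at an angle of order $\sigma$, so their difference is a direction of curvature $O(\sigma)$. The following proposition shows that no configuration of the data is much worse.

**Proposition 1.** *Suppose Assumption 1 holds. Let $f(\rho)=\sum_pf_p\rho^p$, where $f_p\ge0$, $f(1)=1$, and $\sum_{p\ge P}f_p\ge cP^{-\iota/2}$ for all $P\ge1$, with $\iota\in\{1,3\}$. With probability at least $1-C/d$,*
$$\Gamma_f\succeq c\,\mathrm{diag}\big((\sigma_a/\sqrt\nu)^\iota\big).$$

### 3.2 The best loss for a given budget

Theorem 1 concerns high accuracy. To compare weightings after a limited number of steps we need a common measure of error, and we use
$$\mathcal E(\theta)=\frac1{Md}\sum_a\|e_a(\theta)\|^2 .$$
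Under the exponential schedule, this is proportional to the empirical denoising version of the score error $E_S$ in [17, Theorem 2].

**Assumption 2.** The numbers $0<\sigma_{\min}<\sigma_{\max}$ and $\tau>0$ are fixed, and:

1. Data and noise: $\|x_i\|^2=d$ and $\sigma_j\in[\sigma_{\min},\sigma_{\max}]$.
2. Size: $n,N\to\infty$ with $\log^3n=o(N)$, $d\ge M^C$ and $m\ge d^C$, for a sufficiently large $C$.
3. Budget: GD takes $K=\lfloor\tau b_0M/2\rfloor$ steps, where $b_0=k(0)$.

A *design* is a pair $(h,\beta)$ with $h>0$ and $\beta\ge0$. It is *stable* if $h$ times the largest eigenvalue of the Gauss–Newton matrix of $\mathcal L_\beta$ at $\theta^{(0)}$ is at most $2-n^{-1/2}$. This is the usual threshold $2$, with a vanishing margin. Define
$$A(\sigma)=\sigma^2(1+\sigma^2),\qquad g(\sigma)=1-k\Big(\frac1{1+\sigma^2}\Big),\qquad \omega(\sigma)=1+A(\sigma)\Big[1-\phi_{L+1}\Big(\frac1{1+\sigma^2}\Big)\Big].$$
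The function $F=\omega g$ increases strictly from $0$ to $\infty$. Consider
$$V(\tau)=\min\Big\{\frac1N\sum_j\omega_je^{-2g_jt_j}:\ t_j\ge0,\ \frac1N\sum_jt_j\le\tau\Big\}.\tag{3}$$
This is a reverse water-filling problem, as in rate-distortion theory [5]. Its solution is $t_j^*=t^*(\sigma_j)$, where
$$t^*(\sigma)=\frac1{2g(\sigma)}\log_+\frac{F(\sigma)}{F(\sigma_*)},\qquad\text{and we set}\quad\beta^*(\sigma)=\frac{t^*(\sigma)}{A(\sigma)}.\tag{4}$$
The *cutoff* $\sigma_*>0$ is determined by $N^{-1}\sum_jt_j^*=\tau$. Let $Q=[\langle x_i,x_{i'}\rangle/d]_{i,i'}$.

**Theorem 2 (Optimal training curve).** *Under Assumption 2, the following hold with probability tending to one.*

*(a) Uniformly over stable designs, $\mathcal E(\theta^{(K)})\ge V(\tau)-o(1)$.*

*(b) If $\|Q\|=o(n)$, some stable design has $\mathcal E(\theta^{(K)})=V(\tau)+o(1)$.*

*(c) Any stable designs with $\mathcal E(\theta^{(K)})\le V(\tau)+o(1)$ satisfy $\big\|\beta/\|\beta\|_1-\beta^*/\|\beta^*\|_1\big\|_1\to0$, where $\beta^*=(\beta^*(\sigma_j))_j$.*

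The condition in (b) says that no direction carries a constant fraction of the energy of the data. It holds, for example, for independent uniform points on the sphere. Apart from this condition, the optimal loss and weighting do not depend on the data.

### 3.3 Weightings that change during training

Now let step $s$ use its own stable design $(h_s,\beta^{(s)})$. The designs may depend in any way on the data, the noise, the initialization and the trajectory. This includes curricula, loss-dependent reweighting, and drawing one noise level per step. Define the training time given to level $j$ by
$$t_j=\frac{mL}{2n}A_j\sum_{s<K}h_s\beta_j^{(s)},$$
and let $\psi(x)=(2-x)_+/(2+x)$.

**Theorem 3 (Adaptive weightings).** *Under Assumption 2, with probability tending to one and uniformly over all sequences of stable designs,*
$$\frac1N\sum_jt_j\le\tau\qquad\text{and}\qquad\mathcal E(\theta^{(K)})\ge\frac1N\sum_j\omega_j\,\psi(g_jt_j)^2-o(1).$$

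Thus adaptivity can at most replace $e^{-x}$ in (3) by its Padé approximant $(2-x)/(2+x)$, truncated at zero.

**Main technical steps.** In high dimension, $\Gamma$ is a diagonal matrix plus a large matrix of small approximate rank. For Theorem 2 we find a subspace of codimension $o(M)$ on which the second matrix is negligible along the whole trajectory. That construction fails when the weights change at every step. For Theorem 3 we instead bound the progress on each single input by the total energy that GD can dissipate.

## 4 Consequences for the design space

### 4.1 Choice of total weighting

#### 4.1.1 High accuracy: a power law

**Corollary 1.** *We have $\min_\beta\kappa(\beta)=n\sum_j\sigma_j^{-1}$, attained exactly when $\beta_j\propto\sigma_j^{-3}$. A weighting whose maximum is at level $l$ has $\kappa(\beta)\ge n\sigma_l^2/\sigma_1^3$.*

A bell with a fixed peak therefore costs at least order $n\sigma_1^{-3}$, while the optimum is at most $nN\sigma_1^{-1}$. The weighting of [9], as written in [17], is
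$$\beta_{\rm EDM}(\sigma)\propto\frac{\sigma^2+\sigma_{\rm data}^2}{\sigma}\exp\Big(-\frac{(\log\sigma-P_{\rm mean})^2}{2P_{\rm std}^2}\Big).$$
For $\sigma_N\asymp1$, the bound $\kappa\ge n\beta_N\sigma_N^2/(\beta_1\sigma_1^3)$ shows that its cost in this model is superpolynomial in $1/\sigma_1$.

#### 4.1.2 Limited budget: a moving bell

Take the exponential schedule, in which the $\log\sigma_j$ are equally spaced from $\log\sigma_{\min}$ to $\log\sigma_{\max}$. Let $\Delta=\log(\sigma_{\max}/\sigma_{\min})$ and $\gamma=(L+1)/(\sqrt2\,\pi)$. Here $\sigma_*$ and $V$ denote their limits as $N\to\infty$.

**Corollary 2.** *Fix $L$ and $\sigma_{\max}$. The following hold for sufficiently small $\sigma_*$. The $o(1)$ terms vanish as $\sigma_*\to0$, uniformly in $\sigma_{\min}\le\sigma_*$.*

*(a) The optimal weighting $\beta^*$ is zero below $\sigma_*$, increases to a single peak at $(e^{1/3}+o(1))\sigma_*$, and then decreases.*

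*(b) The cutoff and the optimal loss satisfy*
$$\sigma_*=\frac{1+o(1)}{2\gamma\Delta\tau},\qquad V(\tau)=\frac{\log(\sigma_*/\sigma_{\min})+1+o(1)}{\Delta}.$$

*(c) Suppose that $\sigma_*\ge2\sigma_{\min}$, $\|Q\|=o(n)$, and Assumption 2 holds. With probability tending to one, some fixed stable design run for $\lceil1.13K\rceil$ steps has smaller $\mathcal E$ than every sequence of $K$ stable designs.*

So the bell shape proposed in [17] is correct for a limited budget. Low noise levels are fitted slowly, at a rate proportional to $\sigma$. The optimal design gives up on those it cannot afford and puts most weight just above that cutoff. Since $\tau\sim2K/(b_0nN)$, the peak lies at a noise level of order $nN/(K\Delta)$. The loss falls only logarithmically in $K$ until the cutoff reaches $\sigma_{\min}$. As $\tau\to\infty$, the normalized weighting (4) tends to a multiple of $1/(Ag)\asymp\sigma^{-3}$, in agreement with Corollary 1.

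### 4.2 Choice of noise schedule

Let $\sigma_N=1$, $\sigma_1\le1/2$ and $\Delta=\log(1/\sigma_1)$. In the polynomial schedule of [9], the $\sigma_j^{1/\rho}$ are equally spaced, for a fixed $\rho>1$. Comparing sums with integrals gives the following orders of $\kappa$.

| Weighting | Exponential ($N\ge\Delta$) | Polynomial ($N\ge\sigma_1^{-1/\rho}$) |
|---|---|---|
| Optimal, $\beta=\sigma^{-3}$ | $nN\sigma_1^{-1}/\Delta$ | $nN\sigma_1^{-1+1/\rho}$ |
| Constant | $nN\sigma_1^{-3}/\Delta$ | $nN\sigma_1^{-3}$ |

In [17], the polynomial schedule is favored for less trained networks through a prefactor in an upper bound. In terms of the optimal training rate at equal $N$, it is faster by a factor of order $\sigma_1^{-1/\rho}/\Delta$.

# Appendix

## A Conclusions and limitations

**Conclusions.** In the model of [17], stability of GD imposes one budget shared by all noise levels, and the weighting divides it among them. The best division is a power law at high accuracy and a water-filling bell for a limited budget.

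**Limitations.** Our results concern the training loss with fixed noise, as does Theorem 1 of [17]. They do not identify the best weighting for generation quality, or for the preconditioned architecture of [9]. The bounds in Theorem 1 differ by $\sqrt\nu$, and its lower bound requires $\varepsilon\le\kappa^{-8}$. Theorems 2 and 3 require $d$ to be polynomially larger than $nN$, and they do not cover momentum or unstable steps. We do not know whether adaptivity achieves any of the gain that Corollary 2(c) allows.

## B Proofs related to the kernel and the network

### B.1 The kernel

**Lemma 1.** *Write $\phi_{L+1}(\rho)=\sum_pc_p\rho^p$.*

1. *The sequences $(b_p)$ and $(c_p)$ are nonnegative and sum to one. Also $b_0,b_1>0$ and $c_p\le Cb_p$.*
2. *The functions $k(\cos\vartheta)$ and $\phi_{L+1}(\cos\vartheta)$, for $\vartheta\ge0$, extend analytically across $0$, and $1-k(\cos\vartheta)=\frac{L+1}{2\pi}\vartheta+O(\vartheta^2)$.*
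3. *For $P\ge1$, $\sum_{p\ge P}b_p\ge cP^{-1/2}$ and $\sum_{p\ge P}c_p\ge cP^{-3/2}$.*

*Proof.* (1) We have $\phi(0)=1/\pi$, $\phi'(\rho)=1/2+\arcsin(\rho)/\pi$ and $\phi(1)=\phi'(1)=1$. So $\phi$ and $\phi'$ have nonnegative coefficients summing to one, with positive constant and linear terms. Products, compositions and averages preserve these properties. Coefficientwise, $\phi(y)\le1/\pi+y\phi'(y)$. Substituting $y=\phi_L(\rho)$ and using the term $\ell=L$ of (2) gives $\phi_{L+1}\le1/\pi+Lk$ coefficientwise. Since $b_0>0$, this yields $c_p\le Cb_p$.

(2) We have $\phi(\cos\vartheta)=(\sin\vartheta+(\pi-\vartheta)\cos\vartheta)/\pi=1-\vartheta^2/2+O(\vartheta^3)$. Since $\arccos(1-y^2/2)=2\arcsin(y/2)$, the map $\vartheta\mapsto\arccos\phi(\cos\vartheta)$ extends analytically and equals $\vartheta+O(\vartheta^2)$. Also $\phi'(\cos\vartheta)=1-\vartheta/\pi$. Hence term $\ell$ of (2) is $1-(L-\ell+1)\vartheta/\pi+O(\vartheta^2)$. Average over $\ell$.

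(3) By (2) and monotonicity, $1-k(1-x)\asymp\sqrt x$ on $(0,1]$. Let $T(P)=\sum_{p>P}b_p$. Taking $x=1/P$ gives $T(P)\le CP^{-1/2}$, and so $\sum_{p\le P}pb_p\le C\sqrt P$. Therefore
$$c\sqrt x\le1-k(1-x)\le Cx\sqrt P+T(P).$$
Taking $x$ to be a small multiple of $1/P$ proves the first bound. For the second, $\phi_{L+1}\ge2^{-L}\phi$ coefficientwise. The even coefficients of $\phi$ have order $p^{-5/2}$, because $\phi''(\rho)=1/(\pi\sqrt{1-\rho^2})$. ∎

### B.2 Proof of Proposition 1

Split $\xi_a=\xi_a^\parallel+\xi_a^\perp$ into components parallel and orthogonal to $x_i$. With probability at least $1-CMe^{-cd}\ge1-C/d$,
$$\|\xi_a^\parallel\|\le\sqrt d/(2C_0^2),\qquad d/2\le\|\xi_a^\perp\|^2\le2d\qquad\text{for all }a.\tag{5}$$
Condition on all $\xi_a^\parallel$ and $\|\xi_a^\perp\|$, and assume (5). Then $\|X_a\|\asymp\sqrt d$ and
$$U_a=\cos\vartheta_a\,y_a+\sin\vartheta_a\,\zeta_a,\qquad\sin\vartheta_a\asymp\sigma_a.$$
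Here the unit vectors $y_a$ and the angles $\vartheta_a$ are fixed. The $\zeta_a$ are independent, and each is uniform on the unit sphere of a $(d-1)$-dimensional space orthogonal to $y_a$.

**Step 1: a large component of each feature vector.** Let $\Phi_a=\bigoplus_p\sqrt{f_p}\,U_a^{\otimes p}$. These unit vectors have Gram matrix $\Gamma_f$. Put $p_0=\lceil16\nu\rceil$. Expand $U_a^{\otimes p}$ into its $2^p$ orthogonal products of $y_a$ and $\zeta_a$, and keep those with at least $p_0$ factors $\zeta_a$. Call the resulting part of the feature vector $\Psi_a$. Then
$$\mu_a^2:=\|\Psi_a\|^2=\langle\Psi_a,\Phi_a\rangle=\sum_pf_p\,\mathbb P\big(\mathrm{Bin}(p,\sin^2\vartheta_a)\ge p_0\big).$$
By Chebyshev's inequality, the probability is at least $1/2$ when $p\ge2p_0/\sin^2\vartheta_a$. Thus $\mu_a^2\ge c(\sigma_a/\sqrt\nu)^\iota$.

**Step 2: this component is nearly orthogonal to the other features.** Let $\hat\Psi_a=\Psi_a/\mu_a$, and build $\hat\Psi_a'$ from an independent copy $\zeta_a'$. The inner product $\langle\hat\Psi_a,\hat\Psi_a'\rangle$ is a convex combination of powers of $\langle\zeta_a,\zeta_a'\rangle$ with exponents at least $p_0$. Hence
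$$\big\|\mathbb E\,\hat\Psi_a\hat\Psi_a^\top\big\|_F^2=\mathbb E\langle\hat\Psi_a,\hat\Psi_a'\rangle^2\le\mathbb E\langle\zeta_a,\zeta_a'\rangle^{2p_0}\le\Big(\frac{2p_0}{d-1}\Big)^{p_0}\le d^{-p_0/2},$$
where the last step uses $d\ge C\log^2(M/\sigma_1)$. So every unit vector $w$ independent of $\zeta_a$ satisfies
$$\mathbb E\langle\hat\Psi_a,w\rangle^2\le d^{-p_0/4}\le(\sigma_1/(Md))^4.$$
Since $\mu_b^{-2}\le Cd\sigma_1^{-3}$, Markov's inequality gives, with probability at least $1-C/d$,
$$\sum_{a\ne b}\Big(\langle\hat\Psi_a,\hat\Psi_b\rangle^2+\mu_b^{-2}\langle\hat\Psi_a,\Phi_b\rangle^2\Big)\le\frac14 .$$

**Step 3: conclusion.** Let $\hat\Psi$ and $\Phi$ be the operators with these vectors as columns. Then $\|\hat\Psi\|^2\le3/2$, and $\hat\Psi^\top\Phi=(I+E)\,\mathrm{diag}(\mu)$ with $\|E\|\le1/2$. For every $v$,
$$v^\top\Gamma_fv=\|\Phi v\|^2\ge\tfrac23\|\hat\Psi^\top\Phi v\|^2\ge\tfrac16\sum_a\mu_a^2v_a^2.\qquad∎$$

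### B.3 Finite width

The next lemma follows the standard arguments of [1, 3]. We prove the version for vector outputs that we need. Let $J(\theta)$ be $\sqrt{2/(mL)}$ times the Jacobian of $(\sqrt d\,S(\theta;U_a))_a$.

**Lemma 2.** *Fix the inputs, $\varrho\ge1$ and $\delta\in(0,1)$, and let $m\ge(Md\varrho/\delta)^C$. With probability at least $1-\delta$:*

1. *The initial Gram matrix of the last hidden layer at the inputs $U_a$ is within $\delta$ of $\Gamma_{\phi_{L+1}}$ in operator norm.*
2. *For all $\theta,\theta'$ in the ball $\mathcal B=\{\|\theta-\theta^{(0)}\|_F\le\varrho/\sqrt m\}$, we have $\|J(\theta')J(\theta)^\top-\Gamma\otimes I_d\|\le\delta$.*

*Proof.* Fix two inputs with inner product $\rho$, and two output coordinates. Either pair may coincide. Primes mark the second input and coordinate. All estimates below hold with probability $1-O(1/m)$, and $\tilde O$ hides powers of $\log m$. The $m\times m$ Gaussian matrices that appear have norm at most $3$.

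*Forward pass.* Let $q_\ell$ be the activation after $W_\ell$, and let $\Sigma_\ell$ be the diagonal $0/1$ matrix of its active units. The function $\phi$ is Lipschitz and $\phi'$ is $1/2$-Hölder. Applying Bernstein's inequality layer by layer gives
$$\langle q_\ell,q_\ell'\rangle=\phi_{\ell+1}(\rho)+\tilde O(m^{-1/2}),\qquad\tfrac2m\mathrm{tr}(\Sigma_\ell\Sigma_\ell')=\phi'(\phi_\ell(\rho))+\tilde O(m^{-1/4}).$$

*Backward pass.* Let $y_L\sim\mathcal N(0,I_m)$ be $\sqrt d$ times the chosen row of $W_{L+1}$. Put $v_\ell=\Sigma_\ell y_\ell$ and $y_{\ell-1}=W_\ell^\top v_\ell$. The gradient of the chosen coordinate of $\sqrt dS$ with respect to $W_\ell$ is $v_\ell q_{\ell-1}^\top$, and $\|v_\ell\|=O(\sqrt m)$. Up to $\tilde O(\sqrt m)$, the product $\langle v_L,v_L'\rangle$ equals $\mathrm{tr}(\Sigma_L\Sigma_L')$ if the output coordinates agree, and $0$ otherwise.

Let $\Pi$ project onto the span of $q_{\ell-1},q_{\ell-1}'$, and let $W^\sharp$ be an independent copy of $W_\ell$. The vectors $v_\ell,v_\ell'$ depend on $W_\ell$ only through $W_\ell\Pi$. Thus $\tilde W=W_\ell(I-\Pi)+W^\sharp\Pi$ has the law of $W_\ell$ and is independent of $(v_\ell,v_\ell',\Sigma_{\ell-1},\Sigma_{\ell-1}')$. Moreover,
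$$y_{\ell-1}=\tilde W^\top v_\ell+\Pi(W_\ell-W^\sharp)^\top v_\ell .$$
The last term is the image of $y_L$ under an independent matrix of rank at most two and norm $O(1)$, so its norm is $\tilde O(1)$. It follows that $\|y_{\ell-1}\|_\infty=\tilde O(1)$ and
$$\langle v_{\ell-1},v_{\ell-1}'\rangle=\tfrac2m\mathrm{tr}(\Sigma_{\ell-1}\Sigma_{\ell-1}')\langle v_\ell,v_\ell'\rangle+\tilde O(\sqrt m).$$
By (2), each entry of $J(\theta^{(0)})J(\theta^{(0)})^\top-\Gamma\otimes I_d$ is $\tilde O(m^{-1/4})$.

*Perturbation.* Throughout $\mathcal B$, the preactivation and activation vectors move by $O(\varrho/\sqrt m)$. Initially, $O(m^{3/4})$ preactivations per layer have absolute value at most $m^{-3/4}$. Of the others, $O(\varrho^2m^{1/2})$ can change sign. So $O(\varrho^2m^{3/4})$ entries of $\Sigma_\ell$ change. Writing $\partial$ for the change from initialization, we have $\partial y_L=0$ and
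$$\|\partial v_\ell\|\le\|(\partial\Sigma_\ell)y_\ell\|+\|\partial y_\ell\|,\qquad\|\partial y_{\ell-1}\|\le O(\varrho)+4\|\partial v_\ell\|.$$
Hence $\|\partial v_\ell\|=\tilde O(\varrho m^{3/8})$, and each row of $J$ changes by $\tilde O(\varrho m^{-1/8})$, uniformly on $\mathcal B$. A union bound over the $(Md)^2$ choices completes the proof. ∎

### B.4 The residual recursion

Put $\alpha_a=\sigma_a\|X_a\|/\sqrt d$. By homogeneity of the network,
$$r_a:=e_a/\alpha_a=\sqrt d\,S(\theta;U_a)+\xi_a/\alpha_a.$$
Let $r$ be the $M\times d$ matrix with these rows, and set $D=\frac{hmL}{2n}\mathrm{diag}(\beta_a\alpha_a^2)$. A GD step changes $\theta$ by $-\sqrt{2/(mL)}\,J^\top\mathrm{vec}(Dr)$. Integrating the Jacobian along the step and applying Lemma 2 gives
$$\|\theta^{(s+1)}-\theta^{(s)}\|_F\le2\sqrt{M/m}\,\|Dr^{(s)}\|_F,\tag{6}$$
$$\|r^{(s+1)}-(I-\Gamma D)r^{(s)}\|_F\le\delta\|Dr^{(s)}\|_F.\tag{7}$$
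Inequality (6) holds if $\theta^{(s)}\in\mathcal B$, and (7) holds if also $\theta^{(s+1)}\in\mathcal B$. The integration is valid because $(\mathrm{ReLU}\circ f)'=1_{f>0}f'$ almost everywhere for absolutely continuous $f$.

## C Proof of Theorem 1

Work on the event (5) and on the events of Proposition 1 for $f=k$ and $f=\phi_{L+1}$, which apply by Lemma 1. We use Lemma 2 with $\delta\le1/d$.

We have $\alpha_a\asymp\sigma_a$, and therefore $\mathrm{tr}D\asymp hm$ and $\min_a\sigma_aD_a\asymp\mathrm{tr}D/\kappa$. Also $\kappa\ge n\sum_j\sigma_j^{-1}\ge\max(1/\sigma_1,M/C_0)$, so $\nu^{3/2}\le C\kappa$.

Let $H=D^{1/2}\Gamma D^{1/2}$ and $w^{(s)}=D^{1/2}r^{(s)}$. Then $\|w^{(s)}\|_F^2=hmL\,\mathcal L_\beta(\theta^{(s)})$. Gaussian concentration in $W_{L+1}$ gives $\|r_a^{(0)}\|^2\le Cd/\sigma_1^2$ for all $a$, with probability at least $1-C/d$. Hence $\|w^{(0)}\|_F^2\le Cd\kappa^2\,\mathrm{tr}D$.

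**Step 1: the extreme eigenvalues.** We claim that
$$b_0\,\mathrm{tr}D\le\lambda_{\max}(H)\le\mathrm{tr}D,\qquad\frac{c\,\mathrm{tr}D}{\sqrt\nu\,\kappa}\le\lambda_{\min}(H)\le\frac{C\,\mathrm{tr}D}{\kappa}.\tag{8}$$
The first two bounds hold because $\Gamma\succeq b_0\mathbf 1\mathbf 1^\top$ and $\Gamma$ has unit diagonal. The third is Proposition 1.

For the fourth, fix $a=(i,j)$. Let $b=(i,j-1)$ if $j\ge2$, and $b=(i,2)$ otherwise. Then $\|U_a-U_b\|\le C\sigma_a$. With $\mathbf 1_a$ denoting a coordinate vector, take $v=D^{-1/2}(\mathbf 1_a-\mathbf 1_b)$. Lemma 1 gives
$$v^\top Hv=2\big(1-k(\langle U_a,U_b\rangle)\big)\le C\sigma_a,\qquad\|v\|^2\ge1/D_a.$$
Thus $\lambda_{\min}(H)\le C\sigma_aD_a$ for every $a$.

**Step 2: the upper bound.** Choose $h=c/m$ so that $\mathrm{tr}D\le1$. By (8), $\lambda I\preceq H\preceq I$ with $\lambda=c/(\sqrt\nu\kappa)$. Take $\delta=\min(1/d,\lambda/2)$. While the iterates stay in $\mathcal B$, (7) gives
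$$\|w^{(s+1)}\|_F\le(1-\lambda/2)\|w^{(s)}\|_F.$$
By (6), the total displacement, including the next step, is at most $4\sqrt{M/m}\,\|w^{(0)}\|_F/\lambda$. With $\varrho=C\sqrt{Md}\,\kappa/\lambda$, induction keeps every iterate in $\mathcal B$. Both $\varrho$ and $1/\delta$ are polynomial in $d\kappa$. This proves (a).

**Step 3: both extreme eigenvectors are present in the initial residual.** Let $v$ be a unit eigenvector for $\lambda_{\min}(H)$ or $\lambda_{\max}(H)$. It can be chosen independently of $h$ and of the network. Given the inputs and hidden layers, $v^\top w^{(0)}$ is Gaussian with covariance $\varsigma^2I_d$. For $\delta\le c\kappa^{-4}$, Proposition 1 and Lemma 2(1) give
$$\varsigma^2\ge c\,\sigma_1^3\nu^{-3/2}\min_aD_a\ge c\kappa^{-5}\,\mathrm{tr}D.$$
A noncentral chi-squared variable stochastically dominates the central one. So $\|v^\top w^{(0)}\|^2\ge\varsigma^2d/2$ with probability at least $1-e^{-cd}$. For both eigenvectors and all $h$, we obtain
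$$\|v^\top w^{(0)}\|^2\ge c\kappa^{-7}\|w^{(0)}\|_F^2 .$$

**Step 4: the lower bound.** We may assume $K\le\kappa\log(1/\varepsilon)$. We have $\|D\|\le C\Lambda$ and $\|w^{(s)}\|_F\le\sqrt\Lambda\|w^{(0)}\|_F$. By (6), the run stays in $\mathcal B$ for some $\varrho\le(d\Lambda/\varepsilon)^C$.

If $\lambda_{\max}(H)>2$, take $v$ to be the top eigenvector. Otherwise (8) gives $\lambda_{\min}(H)\le C/\kappa\le1/2$, and we take the bottom eigenvector. In both cases the eigenvalue $\lambda$ satisfies $|1-\lambda|\ge e^{-C/\kappa}$. Iterating (7),
$$\|v^\top w^{(K)}\|\ge e^{-CK/\kappa}\|v^\top w^{(0)}\|-CK\delta\Lambda^{3/2}\|w^{(0)}\|_F .$$
Choose $\delta=(d\Lambda/\varepsilon)^{-C}$, so that the last term is at most $\sqrt\varepsilon\|w^{(0)}\|_F$. Since $\|w^{(K)}\|_F\le\sqrt\varepsilon\|w^{(0)}\|_F$, Step 3 gives $2\sqrt\varepsilon\ge c\kappa^{-7/2}e^{-CK/\kappa}$. Hence $K\ge c\kappa\log(c\kappa^{-7}/\varepsilon)$. As $\varepsilon\le\kappa^{-8}$ and $\kappa\ge M/C_0$ is large, this proves (b). ∎

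## D Proofs for a limited budget

### D.1 Reduction to deterministic matrices

Let $u_j=(1+\sigma_j^2)^{-1/2}$. Define the $M\times M$ matrices $G=\mathrm{diag}(g_a)$, $\mathsf A=\mathrm{diag}(A_a)$, $\Omega=\mathrm{diag}(\omega_a/A_a)$ and
$$\bar\Gamma=G+R,\qquad R=\sum_{p\ge0}b_p\,Q^{\circ p}\otimes u^{\circ p}(u^{\circ p})^\top.\tag{9}$$
Define $R'$ like $R$, with $c_p$ in place of $b_p$. Lemma 1 and the Schur product theorem give $0\preceq R'\preceq CR$. The matrix $\bar\Gamma$ has unit diagonal, and $cI\preceq\bar\Gamma\preceq MI$.

With probability tending to one, for all $a=(i,j)\ne b=(i',l)$,
$$\langle U_a,U_b\rangle=Q_{ii'}u_ju_l+O(d^{-1/3}),\qquad\alpha_a^2=A_a+O(d^{-1/3}).$$
Given the inputs and hidden layers, the $d$ columns of $(\sqrt dS(\theta^{(0)};U_a))_a$ are independent centered Gaussians. Their covariance is the Gram matrix in Lemma 2(1). The noise contributes approximately $\mathsf A^{-1}$ to $r^{(0)}r^{(0)\top}/d$, and the cross terms have entries $O(d^{-1/3})$. Take $\delta=M^{-10}$ and $\varrho=M^3\sqrt d$ in Lemma 2. Since $d\ge M^C$, with probability tending to one,
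$$\|\Gamma-\bar\Gamma\|+\max_a|\alpha_a^2-A_a|+\big\|r^{(0)}r^{(0)\top}/d-\Omega-R'\big\|\le C\delta.\tag{10}$$
The rest of the argument is deterministic, so it applies to all sequences of designs at once.

Put $\bar D_s=\frac{h_smL}{2n}\mathrm{diag}(\beta_a^{(s)}A_a)$ and $H_s=\bar D_s^{1/2}\bar\Gamma\bar D_s^{1/2}$. The quantity in the definition of stability is $\|(D^{1/2}\otimes I)J(\theta^{(0)})\|^2$. By Lemma 2, (10) and $\bar\Gamma\succeq cI$, it equals $(1+O(\delta))\|H_s\|$. Since $\bar\Gamma\succeq b_0\mathbf 1\mathbf 1^\top$, stability implies
$$\|H_s\|\le2-\tfrac12n^{-1/2},\qquad\mathrm{tr}\bar D_s\le2/b_0,\qquad\|\bar D_s\|\le2/(b_0n).\tag{11}$$
The last bound holds because each diagonal entry is repeated $n$ times. As $t_a=\sum_s\bar D_{s,a}$, we get
$$\frac1N\sum_jt_j\le\frac{2K}{b_0M}\le\tau.\tag{12}$$

Let $P=(I-\bar\Gamma\bar D_{K-1})\cdots(I-\bar\Gamma\bar D_0)$. Each factor is a contraction in the norm $\|\bar\Gamma^{-1/2}\cdot\|$, so every partial product has operator norm at most $C\sqrt M$. In that norm, (7) and (10) show that an actual step differs from the linear step by a relative error of at most $CM^{3/2}\delta$. There are $K\le CM$ steps. By induction, $\|r^{(s)}\|_F\le C\sqrt M\|r^{(0)}\|_F\le CM\sqrt d$, the iterates stay in $\mathcal B$ by (6), and
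$$\|r^{(K)}-Pr^{(0)}\|_F\le CM^3\delta\|r^{(0)}\|_F.$$
Using (10) once more,
$$\mathcal E(\theta^{(K)})=\frac1M\|\mathsf A^{1/2}P\Omega^{1/2}\|_F^2+\frac1M\mathrm{tr}(\mathsf APR'P^\top)+o(1).\tag{13}$$

Call a matrix *negligible* if it is the sum of a matrix of rank $o(M)$ and a matrix of norm $o(1)$. Fix $p_1=\lceil C\log M\rceil$ with $C$ large. The terms $p\le p_1$ of $R$ have total rank at most $n(p_1+1)=o(M)$. The others have total norm at most $M\max_ju_j^{2p_1}=o(1)$. Thus all but $o(M)$ eigenvalues of $R$ are $o(1)$, and both $R$ and $R^{1/2}$ are negligible.

**Lemma 3.** *If $\|Z\|\le C$ and $P-Z$ is negligible, then $\mathcal E(\theta^{(K)})\ge M^{-1}\sum_a\omega_aZ_{aa}^2-o(1)$.*

*Proof.* Let $E$ be the low-rank part of $P-Z$, and let $\Pi$ project onto the kernel of $E\Omega^{1/2}$. Then
$$\|\mathsf A^{1/2}P\Omega^{1/2}\|_F\ge\|\mathsf A^{1/2}Z\Omega^{1/2}\Pi\|_F-o(\sqrt M)\ge\|\mathsf A^{1/2}Z\Omega^{1/2}\|_F-o(\sqrt M).$$
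Keep only the diagonal entries, and drop the nonnegative second term of (13). ∎

### D.2 Proof of Theorem 2

For a fixed design write $\bar D=\bar D_s$, $z_j=g_j\bar D_j\in[0,1]$ and $Z=(I-G\bar D)^K$. Then $Z_{aa}=e^{-g_at_a}+O(1/K)$.

**Step 1: $P-Z$ is negligible.** Partition $[0,1]$ into $[0,2^{-p_1}]$ and the intervals $(2^{-e-1},2^{-e}]$ for $0\le e<p_1$. Let $\mathcal U\subset\mathbb R^N$ be spanned by the vectors
$$\big(u_j^p\,z_j^l\,1_{z_j\in I}\big)_j,\qquad0\le p,l\le p_1,$$
where $I$ ranges over the partition. Its dimension is at most $(p_1+1)^3=o(N)$.

We claim that for all $p\ge0$ and $s\le K$, the vector $(u_j^p(1-z_j)^s)_j$ is within $M^{-10}$ of $\mathcal U$ in the supremum norm. For $p>p_1$ it is that close to zero. For $p\le p_1$ we approximate $(1-z)^s$ on each interval. On $[0,2^{-p_1}]$, the constant $1$ has error at most $K2^{-p_1}$. A dyadic interval with midpoint $z_0$ has half-length $z_0/3$, and $|1-z|^s\le1$ on the complex disc $|z-z_0|\le z_0$. By Cauchy's estimates, the Taylor polynomial of degree $p_1$ has error at most $3^{-p_1}$ on that interval. This proves the claim.

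Let $\mathcal V$ consist of those $v\in\mathbb R^M$ for which $((\bar Dv)_{ij})_j\perp\mathcal U$ for every $i$. Its codimension is $o(M)$. For a unit vector $v\in\mathcal V$, the claim and (9) show that every entry of $R\bar D(I-G\bar D)^sv$ has absolute value at most $M^{-10}\|\bar Dv\|_1\le CM^{-10}$. The identity
$$P-Z=-\sum_{s<K}(I-\bar\Gamma\bar D)^{K-1-s}R\bar D(I-G\bar D)^s$$
then gives $\|(P-Z)v\|\le CM^{-8}$. So $P-Z$ is negligible, uniformly in the design.

**Step 2: parts (a) and (c).** Lemma 3 gives
$$\mathcal E(\theta^{(K)})\ge\frac1N\sum_j\omega_je^{-2g_jt_j}-o(1).\tag{14}$$
Together with (12), this proves (a).

Put $F_*=F(\sigma_*)$ and $f_j(t)=\omega_je^{-2g_jt}+2F_*t$. The point $t_j^*$ minimizes $f_j$ on $[0,\infty)$, which verifies that (4) solves (3). The budget equation and $g\le1$ give $F_*\ge F(\sigma_{\min})e^{-2\tau}$, so $t_j^*\le C$. The $f_j$ are convex, and uniformly strongly convex on bounded intervals. Hence
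$$f_j(t)-f_j(t_j^*)\ge c\min\big(|t-t_j^*|,|t-t_j^*|^2\big).$$
Under the hypothesis of (c), (12) and (14) show that the average of $f_j(t_j)-f_j(t_j^*)$ is $o(1)$. Therefore $N^{-1}\sum_j|t_j-t_j^*|\to0$. Since $\beta_j\propto t_j/A_j$ and $A_j\asymp1$, part (c) follows.

**Step 3: part (b).** Fix $\eta\in(0,1)$. Choose the design with $\bar D_j=t_j/K$, where $t_j=(1-\eta)t_j^*+\eta\tau/2$. Write $H=H_s$. Schur's inequality gives $\|Q^{\circ p}\|\le\|Q\|$ for $p\ge1$. By (9),
$$\|H\|\le(b_0+\|Q\|/n)\,\mathrm{tr}\bar D+\|\bar D\|=2-\eta+o(1).$$
So the design is stable for large $n$.

All entries of $\bar D$ have order $1/M$, with constants depending on $\eta$. Hence $P=\bar D^{-1/2}(I-H)^K\bar D^{1/2}$ has norm at most $C_\eta$. A bounded negligible matrix has Frobenius norm $o(\sqrt M)$ and trace $o(M)$. By Step 1, the first term of (13) is therefore $N^{-1}\sum_j\omega_je^{-2g_jt_j}+o(1)$.

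For the second term, $R\preceq\bar\Gamma$ gives
$$\|PRP^\top\|\le\big\|\bar D^{-1/2}H(I-H)^{2K}\bar D^{-1/2}\big\|\le C_\eta M\max_{0\le x\le2-\eta/2}x(1-x)^{2K}\le C_\eta .$$
So $PRP^\top$ is bounded and negligible, and its trace is $o(M)$. Since $R'\preceq CR$, the second term of (13) is $o(1)$. Thus $\mathcal E(\theta^{(K)})\le V(\tau)+C\eta+o(1)$. Letting $\eta\to0$ slowly proves (b). ∎

### D.3 Proof of Theorem 3

The budget inequality is (12).

**Step 1: lifting the dynamics.** Let $B=[G^{1/2},R^{1/2}]\in\mathbb R^{M\times2M}$, so that $BB^\top=\bar\Gamma$. Put
$$T=(I-B^\top\bar D_{K-1}B)\cdots(I-B^\top\bar D_0B).$$
By (11), $\|T\|\le1$. Also $BT=PB$. Comparing the first $M$ columns, and writing $T$ in $M\times M$ blocks, gives
$$P=Z+R^{1/2}T_{21}G^{-1/2},\qquad Z=G^{1/2}T_{11}G^{-1/2}.$$
Thus $Z$ is bounded, $P-Z$ is negligible, and $Z_{aa}=T_{aa}$.

**Step 2: bounding each diagonal entry.** Fix $a\le M$. Let $y_0=\mathbf 1_a\in\mathbb R^{2M}$, $y_{s+1}=(I-B^\top\bar D_sB)y_s$ and $w_s=\bar D_s^{1/2}By_s$. With $z=T_{aa}=(y_K)_a$, direct calculation gives
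$$1-z=\sum_s\sqrt{g_a\bar D_{s,a}}\;w_{s,a},\qquad\|y_s\|^2-\|y_{s+1}\|^2=w_s^\top(2I-H_s)w_s .$$
On the spectrum of $H_s$, (11) gives $(2-x)^{-1}\le1/2+\sqrt n\,x$. Since $(H_s)_{aa}=\bar D_{s,a}\le C/n$, we have
$$\big((2I-H_s)^{-1}\big)_{aa}\le\frac{1+\eta_n}2,\qquad\eta_n=Cn^{-1/2}.$$
The Cauchy–Schwarz inequality now yields
$$w_{s,a}^2\le\frac{1+\eta_n}2\big(\|y_s\|^2-\|y_{s+1}\|^2\big).$$
Sum over $s$, use $\|y_K\|\ge|z|$, and apply Cauchy–Schwarz again:
$$(1-z)^2\le g_at_a\sum_sw_{s,a}^2\le\frac x2(1-z^2),\qquad x=(1+\eta_n)g_at_a .$$
Either $z=1$, or we may divide by $1-z>0$. In both cases $z\ge(2-x)/(2+x)$. Hence $Z_{aa}^2\ge\psi(x)^2\ge\psi(g_at_a)^2-C\eta_n$. Lemma 3 completes the proof. ∎

## E Proofs for Section 4

### E.1 Proof of Corollary 1

Write $\beta_j\sigma_j^2=(\beta_j\sigma_j^3)/\sigma_j$. Then
$$\sum_j\beta_j\sigma_j^2\ge\min_j(\beta_j\sigma_j^3)\sum_j\sigma_j^{-1},$$
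with equality exactly when $\beta_j\sigma_j^3$ is constant. If $\beta_l\ge\beta_1$, then $\kappa\ge n\beta_l\sigma_l^2/(\beta_1\sigma_1^3)\ge n\sigma_l^2/\sigma_1^3$. ∎

### E.2 Proof of Corollary 2

Constants in this proof depend only on $L$ and $\sigma_{\max}$. We have $\arccos(1/(1+\sigma^2))=\arctan(\sigma\sqrt{2+\sigma^2})$. By Lemma 1, $g$ and $\omega$ therefore extend analytically across $0$, with
$$g(\sigma)=\gamma\sigma+O(\sigma^2),\qquad\omega(\sigma)=1+O(\sigma^2).$$
In particular, $g\asymp F\asymp\sigma$ on $(0,\sigma_{\max}]$. As $N\to\infty$, averages over the levels become integrals against $d\sigma/(\Delta\sigma)$.

**(a)** Let primes denote derivatives in $\log\sigma$. Above $\sigma_*$, the derivative of $\beta^*$ has the sign of
$$p(\sigma)-\log(F(\sigma)/F_*),\qquad p=\frac{(\log F)'}{(\log(Ag))'}.$$
The function $p$ is positive and bounded on $(0,\sigma_{\max}]$, with $p=1/3+O(\sigma)$ and $p'=O(\sigma)$. So $\log F-p$ increases strictly on some fixed interval $(0,\sigma_0]$. The sign is positive at $\sigma_*$, and it is negative on $[\sigma_0,\sigma_{\max}]$ when $\sigma_*$ is small. Hence it changes exactly once. At that point $F/F_*=e^p\le C$, so $\sigma\le C\sigma_*$, and then $\sigma/\sigma_*=e^{1/3}+o(1)$.

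**(b)** Substitute $\sigma=\sigma_*y$ and use dominated convergence:
$$\Delta\tau=\int_{\sigma_*}^{\sigma_{\max}}\frac{\log(F/F_*)}{2g}\frac{d\sigma}\sigma=\frac{1+o(1)}{2\gamma\sigma_*}\int_1^\infty\frac{\log y}{y^2}\,dy=\frac{1+o(1)}{2\gamma\sigma_*},$$
$$\Delta V=\int_{\sigma_{\min}}^{\sigma_*}\omega\,\frac{d\sigma}\sigma+\int_{\sigma_*}^{\sigma_{\max}}\frac{F_*}g\frac{d\sigma}\sigma=\log\frac{\sigma_*}{\sigma_{\min}}+1+o(1).$$

**(c)** Let $\chi(\mu)=\min_{x\ge0}\{\psi(x)^2+\mu x\}$. Apply Theorem 3, with multiplier $2F_*$ on the budget constraint. The loss of every sequence of stable designs is asymptotically at least $\tilde V$, where
$$\Delta\tilde V=\int_{\sigma_{\min}}^{\sigma_{\max}}\omega\,\chi(2F_*/F)\,\frac{d\sigma}\sigma-2F_*\Delta\tau .$$
With $z=\psi(x)$, the value $\chi(\mu)$ is the minimum over $[0,1]$ of the convex function $z^2+2\mu(1-z)/(1+z)$. For $\mu\ge2$ it equals $1$. For $\mu\le2$, the minimizer satisfies $\mu=z(1+z)^2/2$, and $\chi=z^2+z(1-z^2)$. Therefore
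$$\int_0^2\chi(\mu)\frac{d\mu}\mu=\int_0^1\big(z^2+z(1-z^2)\big)\Big(\frac1z+\frac2{1+z}\Big)dz=2\log2+\frac12 .$$
By (b), $2F_*\Delta\tau=1+o(1)$. Since $\chi(\mu)\le2\mu$, dominated convergence gives
$$\Delta\tilde V=\log\frac{\sigma_*}{\sigma_{\min}}+2\log2-\frac12+o(1).$$

On the other hand, the first integral in (b) shows that the cutoff for budget $1.13\tau$ is $(1+o(1))\sigma_*/1.13$, which exceeds $\sigma_{\min}$. So
$$\Delta V(1.13\tau)=\log\frac{\sigma_*}{\sigma_{\min}}+1-\log1.13+o(1).$$
Because $1.13>e^{3/2}/4\approx1.1204$, we have $V(1.13\tau)<\tilde V$ for small $\sigma_*$. By Theorem 2(b), whose proof is unaffected by the rounding of the step count, a fixed stable design attains $V(1.13\tau)$ asymptotically. ∎
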